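# The optimal dimension-free rate of stochastic subspace descent under a Hessian trace bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace descent minimizes a function on $\mathbb R^d$ by moving, at each iteration, within a fresh Haar-distributed subspace of dimension $\ell$. Kozak, Becker, Doostan and Tenorio proved a convex rate proportional to $d$ and suggested that it could be sharpened for objectives of low intrinsic dimension. We determine how far this can go for smooth convex functions with Hessian trace at most $\tau$ and a minimizer within distance $R$ of the starting point. As the number of iterations $N$ grows, with $d\ge N\log^3N$ and the other parameters fixed, the smallest worst-case expected error is
$$(1+o(1))\,\frac{\tau R^2\log N}{4\ell N}.$$
The lower bound holds for every method that evaluates the objective and moves only within the current subspace, however many evaluations it makes. A predetermined geometric warm-up of the step-size attains it, constant included. The usual step-sizes do much worse in high dimension. The best fixed step-size has worst-case error of order $N^{-1/2}$. On a simple quadratic, exact and Armijo line searches retain a fixed fraction of the initial error, in expectation, until about $d/2$ directions have been sampled.

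**Keywords:** Randomized methods · gradient-free · lower bounds · intrinsic dimension · line search

## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex with $\lambda$-Lipschitz gradient and $d$ is so large that even one gradient, assembled from $d$ directional derivatives, is unaffordable. Kozak, Becker, Doostan and Tenorio [8] study stochastic subspace descent (SSD),
$$x_{k+1}=x_k-\alpha_kP_kP_k^\top\nabla f(x_k),\tag{2}$$
in which $P_k\in\mathbb R^{d\times\ell}$ spans a random subspace. Their Theorem 2 bounds the expected error after $N$ iterations by $2d\lambda D^2/(\ell N)$, where $D$ is the radius of the initial level set. The bound is informative only after order $d$ directional derivatives.

Their experiments are more encouraging. On a function of 20 coordinates embedded in $\mathbb R^d$, Haar subspaces with an Armijo line search perform about equally well for $d=100$ and $d=10000$. The authors propose sharpening their bounds to account for such structure [8, §3.1]. We find the limit of this improvement in the following setting.

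*Intrinsic dimension.* We assume $\operatorname{tr}\nabla^2f\le\tau$, so that $\tau/\lambda$ plays the role of a dimension. The assumption covers the test function of [8]. It also covers objectives whose remaining directions are only nearly flat.

*Distance and level sets.* It is known that $d\lambda$ can be replaced by a trace in bounds involving $D$ [11, 14]. However, nearly flat directions make level sets large, and on the quadratic of Section 2.1 one has $\tau D^2=2d\lambda\|x_0-x_*\|^2$. We therefore ask for guarantees in terms of $R\ge\|x_0-x_*\|$.

The natural guess is a rate of order $\tau R^2/(\ell N)$. We show that no step-size rule achieves it, and that the optimum is asymptotically larger by the factor $\frac14\log N$.

The reason, informally, is as follows. A step that makes useful progress of length $s$ also scatters the iterate over the nearly flat directions, at a cost of about $\tau s^2/(2\ell)$. Later subspaces are almost orthogonal to this error and cannot remove it. Following a gradient flow of length $L$ in $N$ steps thus costs at least $\tau L^2/(2\ell N)$. At the relevant accuracy, $L^2$ can be as large as $\frac12R^2\log N$. The main work is to show that unlimited evaluations within each subspace reveal no shorter route.

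### 1.1 Related work

*Random directions.* The case $\ell=1$ is close to the random gradient method of Nesterov and Spokoiny [10]. With exact line search it is the random pursuit method of Stich, Müller and Gärtner [13]. Ghosh et al. [5] analyze SSD for functions that depend on a low-dimensional projection only, where scattered error is harmless.

*Trace-dependent bounds.* Yue et al. [14] obtain trace-dependent rates for random gradient descent on convex quadratics, with the level-set radius as the measure of distance. The closest work is by Omiya, Poirion and Takeda [11], who prove such rates under matrix smoothness for exact line search, Armijo search and Polyak steps. Their convex bounds also involve $D$. Our results show that $D$ cannot be replaced by $R$ in these bounds. Strongly convex rates governed by $\tau/\gamma$ do not address our regime, because $\gamma$-strong convexity forces $\tau/\gamma\ge d$. Gaussian estimators under Hessian trace-norm conditions are studied in [15], and non-convex lower bounds under a trace condition in [12].

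*Slow tails and long paths.* For quadratics and single Gaussian directions, a change of variables turns (2) into stochastic gradient descent for a noiseless linear model. Berthier, Bach and Gaillard [2] show that a slowly decaying spectrum slows that method when its step-size is fixed. Theorem 1 exhibits a related effect for adaptive steps. Gupta, Balakrishnan and Ramdas [6] construct quadratics of condition number $\kappa$ whose gradient flow has length of order $R\sqrt{\log\kappa}$. Our hard function borrows their idea of coordinates that converge at different scales.

*Techniques.* Hiding an objective behind a larger known function resembles the wall function of Bubeck et al. [3]. The moving comparison point in Lemma 3 is in the spirit of perturbed iterate analysis [9].

### 1.2 Structure of this document and contributions

Section 2.1 treats line searches and fixed step-sizes. Section 2.2 contains the main contribution, the matching bounds of Theorems 3 and 4. To our knowledge Theorems 1–4 are new. Lemma 1 is a variant of known descent inequalities, and Remark 1 adapts a classical argument. All proofs are in the Appendix. We report no experiments.

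Norms are Euclidean or operator norms, except for the Frobenius norm $\|\cdot\|_F$. The $i$th coordinate of $x$ is $x^{(i)}$, and logarithms are natural.

## 2 Main results

**Assumptions.** Let $\ell\le d$, $\lambda>0$, $\tau\ge2\lambda$, $R>0$ and $x_0=0$.

- **(A0)** The matrices $Z_k\in\mathbb R^{d\times\ell}$ have independent standard normal entries and are mutually independent. $P_k$ is $\sqrt{d/\ell}$ times the orthonormal factor in the thin QR decomposition of $Z_k$.
- **(A1)** $f$ is convex and twice continuously differentiable, with $\nabla^2f\preceq\lambda I$.
- **(A2)** $\operatorname{tr}\nabla^2f(x)\le\tau$ for all $x$.
- **(A3)** $f$ attains its minimum $f_*$ at a point $x_*$ with $\|x_*\|\le R$.

Assumption (A0) is in force throughout, and $\mathcal C_d$ denotes the class of functions satisfying (A1)–(A3). We write
$$\Lambda=3\lambda+\tau/\ell,\qquad \Delta_k=\mathbb Ef(x_k)-f_*.$$

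**Definition 1 (Subspace method).** A subspace method with horizon $N$ chooses $x_{k+1}\in x_k+\operatorname{col}(P_k)$ as a measurable function of:

- the matrices $P_0,\dots,P_{N-1}$ and an independent random seed;
- the restrictions of $f$ to the affine spaces $x_i+\operatorname{col}(P_i)$ for $i\le k$.

It may depend on $d,\ell,N,\lambda,\tau,R$. On inputs where it is otherwise undefined, it takes a zero step.

The definition includes (2) with any schedule or line search. It also includes Newton steps, trust-region steps and exact minimization within the sampled subspace. It excludes momentum and any return to earlier subspaces.

### 2.1 Line searches and fixed step-sizes

The trace bound permits step-sizes that do not shrink with $d$.

**Lemma 1 (Descent under a trace bound).** *Assume (A1) and (A2). For fixed $g$, write $P_kP_k^\top g=\beta g+\xi$ with $\xi\perp g$, taking $\beta=1$ if $g=0$. Then $\mathbb E\beta=1$, $\mathbb E\beta^2\le3$, and for all fixed $z$ and $\alpha>0$,*
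$$\mathbb Ef(z-\alpha\xi)\le f(z)+\frac{\tau\alpha^2}{2\ell}\|g\|^2.\tag{3}$$
*If $g=\nabla f(x)$, then*
$$\mathbb Ef(x-\alpha P_kP_k^\top g)\le f(x)-\alpha(1-\alpha\Lambda/2)\|g\|^2.\tag{4}$$

Such steps have a lasting cost. For $0<\mu\le\lambda$ define
$$q_\mu(x)=\frac\mu2\big(x^{(1)}-R\big)^2+\frac{\tau}{4d}\sum_{i=2}^d\big(x^{(i)}\big)^2.$$
This function belongs to $\mathcal C_d$ when $d\ge\tau/\lambda$.

**Lemma 2 (The cost of early progress).** *Let $1\le m\le N$ and $d\ge2\ell N+4$. On $q_\mu$, every random sequence with $x_{k+1}\in x_k+\operatorname{col}(P_k)$, however it is chosen, satisfies*
$$\Delta_N\ge\frac{\tau}{8\ell m}\Big(\mathbb E\big|x_m^{(1)}\big|\Big)^2.$$

**Theorem 1 (Sufficient decrease forces a stall).** *Let $d\ge\max\{2\ell N+4,\tau/\lambda\}$ and $0<b\le1$. Suppose that a subspace method applied to $f=q_\lambda$ satisfies*
$$\Delta_{k+1}\le\Delta_k-\frac{b}{2\Lambda}\,\mathbb E\|\nabla f(x_k)\|^2\qquad(k<N).\tag{5}$$
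*Then*
$$\Delta_N\ge\frac b{64}\cdot\frac{\tau}{\tau+3\ell\lambda}\,\Delta_0.$$
*Condition (5) holds with $b=1$ for the step-size $1/\Lambda$, for exact line search and for exact subspace minimization. For Armijo backtracking with first trial step $\bar\alpha>0$, decrease parameter $\sigma\in(0,1)$ and reduction factor $\rho\in(0,1)$, it holds with $b=\min\{\sigma\bar\alpha\Lambda,\,4\rho\sigma(1-\sigma)\}$.*

If the second term of $q_\lambda$ is deleted, (5) gives linear convergence at a rate independent of $d$, in agreement with the experiment in [8]. Restoring the term changes the Hessian by only $\tau/(2d)$ in norm. Yet a line search whose parameters do not depend on $d$ then needs order $d$ directions to get below a fixed fraction of its initial expected error.

Lemma 2 also shows that a dimension-free guarantee requires knowledge of the horizon.

**Corollary 1 (No horizon-free rate).** *Let $\phi$ be a function that does not depend on $d$. Suppose that for every large $d$, some infinite sequence with $x_{k+1}\in x_k+\operatorname{col}(P_k)$ satisfies $\Delta_k\le\phi(k)$ on $q_\lambda$ for all $k$. Then $\phi(k)$ does not tend to zero.*

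Our upper bounds compare $x_k$ with a copy of the minimizer that receives the same scattered error.

**Lemma 3 (Moving comparison point).** *Let $f\in\mathcal C_d$ and run (2) with deterministic $\alpha_k\in(0,1/\Lambda]$. Put $S_m=\sum_{k<m}\alpha_k$ and $V=\sum_{k<N}\alpha_k^2\,\mathbb E\|\nabla f(x_k)\|^2$. Then $\Delta_k$ is non-increasing, and for $m\le N$,*
$$\sum_{k<m}\alpha_k\Delta_k\le\frac{R^2+3V}{2}+\frac{\tau S_mV}{2\ell}.\tag{6}$$
*In particular,*
$$\Delta_N\le\frac{R^2+3V}{2S_N}+\frac{\tau V}{2\ell}.\tag{7}$$

**Theorem 2 (Best fixed step-size).** *Let $N\ge2\ell\Lambda^2/(\tau\lambda)$ and run (2) with $\alpha_k\equiv\alpha$.*

*(i) If $\alpha=\sqrt{2\ell/(\tau\lambda N)}$, then $\Delta_N\le R^2\sqrt{2\tau\lambda/(\ell N)}$ for every $d$ and every $f\in\mathcal C_d$.*

*(ii) If $d\ge2\ell N+4$, then for every $\alpha>0$ some $q_\mu\in\mathcal C_d$ has $\Delta_N\ge\frac1{64}R^2\sqrt{\tau\lambda/(\ell N)}$.*

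### 2.2 The optimal rate

The scattered error is governed by $V$, which suggests taking short steps while the gradient is large.

**Theorem 3 (Geometric warm-up).** *There are absolute constants $C$ and $N_0$ with the following property. For $N\ge N_0$ set*
$$\theta=(\log N)^{-1/3},\qquad M=\lfloor(1-\theta)N\rfloor,\qquad \alpha_k=\frac\theta\Lambda\,N^{\min\{k/M,\,1\}-1}.$$
*For every $d\ge\ell$ and every $f\in\mathcal C_d$, recursion (2) satisfies*
$$\Delta_N\le\frac{\tau R^2\log N}{4\ell N}+C\,\frac{\Lambda R^2(\log N)^{2/3}}{N}.$$

This schedule uses no function values. Nevertheless, no subspace method improves on its leading term.

**Theorem 4 (Lower bound for all subspace methods).** *Fix $\ell,\lambda,\tau,R$ and $\varepsilon\in(0,1)$. There is $N_1$ such that for all $N\ge N_1$, all $d\ge N\log^3N$ and every subspace method, some $f\in\mathcal C_d$ satisfies*
$$\mathbb P\left(\min_{k\le N}f(x_k)-f_*\ge(1-\varepsilon)\frac{\tau R^2\log N}{4\ell N}\right)\ge1-\varepsilon.$$

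The hard functions for a given $N$ share one minimum value. The theorem therefore also covers methods that are told $f_*$, such as Polyak's rule. Theorems 3 and 4 together give our main result.

**Corollary 2 (Minimax error).** *Fix $\ell,\lambda,\tau,R$. As $N\to\infty$, uniformly in $d\ge N\log^3N$,*
$$\inf_{\text{subspace methods}}\ \sup_{f\in\mathcal C_d}\Delta_N=(1+o(1))\,\frac{\tau R^2\log N}{4\ell N}.$$

In terms of the number $n=\ell N$ of sampled directions, the error is asymptotic to $\tau R^2\log n/(4n)$, which involves neither $\lambda$ nor $\ell$. The choice of $\ell$ is left open in [8]. In the present worst-case sense, all fixed choices are equivalent to leading order.

**Remark 1 (Leaving the subspace).** The obstruction lies in the form of the update. Consider
$$y_k=\frac{k}{k+2}\,x_k,\qquad x_{k+1}=y_k-\frac1\Lambda P_kP_k^\top\nabla f(y_k).$$
This is not a subspace method, because it shrinks the accumulated error before each step. It still uses $\ell$ directional derivatives per iteration, and it satisfies $\Delta_N\le2\Lambda R^2/(N+1)$ for all $N\ge1$ and $f\in\mathcal C_d$. The device and its proof come from relaxed greedy approximation [1, 7].

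## 3 Conclusions

Under a Hessian trace bound, SSD has a convex rate that is free of the ambient dimension and depends on the starting point only through its distance to a minimizer. In high dimension the best such rate carries a logarithm with asymptotic constant $1/4$. A geometric warm-up attains it, while the standard line searches have no such rate.

Theorem 4 is asymptotic with $\ell$ fixed, and its hard function is not quadratic. We have not determined the optimal rate on quadratics, the behavior when $\ell$ grows with $N$, or the transition when $\ell N$ is comparable to $d$.

## Appendix A. Proofs of main results

We use three standard facts. In the first two, $G$ is an $r\times n$ standard Gaussian matrix.

- **(F1)** If $r>n+1$, then $\mathbb E(G^\top G)^{-1}=I/(r-n-1)$.
- **(F2)** If $r\ge n$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $G$ lie within $\sqrt n+t$ of $\sqrt r$ [4].
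- **(F3)** For probability measures $\mathbb P,\mathbb Q$ and an event $E$, data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

### Lemma 1

If $g=0$ or $\ell=d$, then $\beta=1$ and $\xi=0$, and the claims follow from (A1). Otherwise $X=\ell\beta/d$ has the $\mathrm{Beta}(\ell/2,(d-\ell)/2)$ distribution [8, Lemma 1], and $\|\xi\|^2=(d/\ell)^2X(1-X)\|g\|^2$. Hence
$$\mathbb E\beta=1,\qquad\mathbb E\beta^2=\frac{d(\ell+2)}{\ell(d+2)}\le3,\qquad\mathbb E\|\xi\|^2=\frac{d(d-\ell)}{\ell(d+2)}\|g\|^2\le\frac{d-1}\ell\|g\|^2.$$
By invariance under orthogonal maps that fix $g$, the vector $\xi$ is uniform on a sphere in $g^\perp$ given $\beta$.

Since $\nabla^2f\succeq0$, its compression to $g^\perp$ has trace at most $\tau$. Thus $y\mapsto f(z+y)-\tau\|y\|^2/(2(d-1))$ is superharmonic on $g^\perp$. The mean value inequality gives
$$\mathbb E[f(z-\alpha\xi)\mid\beta]\le f(z)+\frac{\tau\alpha^2\|\xi\|^2}{2(d-1)},$$
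even if $z$ depends on $\beta$. A fixed $z$ yields (3). For (4), take $z=x-\alpha\beta g$ and use $f(z)\le f(x)-(\alpha\beta-\lambda\alpha^2\beta^2/2)\|g\|^2$. ∎

### Lemma 2

Let $n=\ell N$ and $Z=[Z_0,\dots,Z_{N-1}]$. Write $x_{k+1}=x_k+Z_kc_k$, and stack the $c_k$ into $c\in\mathbb R^n$. Let $G$ consist of the last $d-1$ rows of $Z$. Let $w^\top$ be the first row with all but its first $\ell m$ entries set to zero. Then
$$|x_m^{(1)}|=|w^\top c|\le\big(w^\top(G^\top G)^{-1}w\big)^{1/2}\|Gc\|,\qquad q_\mu(x_N)\ge\frac\tau{4d}\|Gc\|^2.$$
Because $w$ and $G$ are independent, Cauchy–Schwarz and (F1) give
$$\big(\mathbb E|x_m^{(1)}|\big)^2\le\frac{\ell m}{d-n-2}\,\mathbb E\|Gc\|^2\le\frac{2\ell m}{d}\cdot\frac{4d}\tau\,\Delta_N.\qquad∎$$

### Theorem 1

Put $h_k=\mathbb E(x_k^{(1)}-R)^2/R^2$, so that $h_0=1$. We have $\Delta_0=\lambda R^2/2$ and $\mathbb E\|\nabla f(x_k)\|^2\ge\lambda^2R^2h_k$. Summing (5) gives $\sum_{k<N}h_k\le\Lambda/(b\lambda)$.

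If $h_N>1/4$, then $\Delta_N>\Delta_0/4$ and the bound holds. Otherwise let $m$ be the first index with $h_m\le1/4$. Then $1\le m\le4\Lambda/(b\lambda)$ and $\mathbb E|x_m^{(1)}|\ge R/2$. Lemma 2 gives
$$\Delta_N\ge\frac{\tau R^2}{32\ell m}\ge\frac{b\tau}{64\ell\Lambda}\Delta_0,$$
which is the stated bound.

By (4), the step-size $1/\Lambda$ satisfies (5) with $b=1$. The two exact searches decrease $f$ at least as much from the same point.

For backtracking, let $p=P_kP_k^\top\nabla f(x_k)$, which we may assume is nonzero. Put $A=p^\top\nabla f(x_k)>0$ and $H=p^\top\nabla^2f\,p>0$. The Armijo test accepts $\alpha$ exactly when $\alpha\le2(1-\sigma)A/H$. The accepted step therefore decreases $f$ by at least
$$\sigma A\min\{\bar\alpha,\ 2\rho(1-\sigma)A/H\}\ge b\min\{A/\Lambda,\ A^2/(2H)\}.$$
The last minimum is at least $A/\Lambda-H/(2\Lambda^2)$, the decrease produced by the step-size $1/\Lambda$. Taking expectations gives (5). ∎

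### Corollary 1

If $\phi\to0$, choose $m\ge1$ with $\phi(m)\le\lambda R^2/8$. Then $\mathbb E|x_m^{(1)}|\ge R/2$ in every large dimension. For each $N\ge m$, Lemma 2 with $d$ large gives $\phi(N)\ge\tau R^2/(32\ell m)$, a contradiction. ∎

### Lemma 3

Monotonicity follows from (4). Let $g_k=\nabla f(x_k)$, and write $P_kP_k^\top g_k=\beta_kg_k+\xi_k$ as in Lemma 1. Define $z_0=x_*$ and $z_{k+1}=z_k-\alpha_k\xi_k$. Applying (3) conditionally at each step gives
$$\mathbb Ef(z_k)\le f_*+\frac{\tau V}{2\ell}\qquad(k\le N).$$
Also $x_{k+1}-z_{k+1}=x_k-z_k-\alpha_k\beta_kg_k$. The moments of $\beta_k$ and convexity imply
$$\mathbb E\|x_{k+1}-z_{k+1}\|^2\le\mathbb E\|x_k-z_k\|^2-2\alpha_k\mathbb E[f(x_k)-f(z_k)]+3\alpha_k^2\,\mathbb E\|g_k\|^2.$$
Summing over $k<m$ proves (6). Monotonicity then gives (7). ∎

### Theorem 2

(i) The condition on $N$ ensures $\alpha\le1/\Lambda$. By (4), $V\le2\alpha\Delta_0\le\alpha\lambda R^2\le R^2/3$. Thus (7) gives $\Delta_N\le R^2/(\alpha N)+\tau\alpha\lambda R^2/(2\ell)$, which equals the stated bound.

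(ii) The hypotheses imply $N\ge\max\{\tau/(\ell\lambda),\,\ell\lambda/\tau\}$ and $d\ge\tau/\lambda$. Since $\mathbb EP_kP_k^\top=I$, on $q_\mu$ we have
$$\mathbb Ex_k^{(1)}=R\big(1-(1-\alpha\mu)^k\big).$$
Set $\alpha_*=\sqrt{\ell/(\tau\lambda N)}$, and note that $1/N\le\alpha_*\lambda\le1$.

If $\alpha\le\alpha_*$, take $\mu=1/(2\alpha_*N)\le\lambda$. Then $(1-\alpha\mu)^N\ge1/2$, and Jensen's inequality gives
$$\Delta_N\ge\frac{\mu R^2}8=\frac{R^2}{16}\sqrt{\frac{\tau\lambda}{\ell N}}.$$

If $\alpha>\alpha_*$, take $\mu=\alpha_*\lambda/\alpha$ and $m=\lceil1/(\alpha_*\lambda)\rceil$. Then $m\le\min\{N,2/(\alpha_*\lambda)\}$ and $\mathbb Ex_m^{(1)}\ge R/2$. Lemma 2 gives $\Delta_N\ge\tau R^2\alpha_*\lambda/(64\ell)$, as claimed. ∎

### Theorem 3

All implied constants in this proof are absolute. Let $\eta=N^{1/M}-1=(1+O(\theta))\log N/N$. Then $\alpha_{k+1}-\alpha_k=\eta\alpha_k$ for $k<M$, and the steps are constant afterwards. Inequality (4), summation by parts and monotonicity of $\Delta_k$ give
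$$(1-\theta/2)V\le\sum_{k<N}\alpha_k(\Delta_k-\Delta_{k+1})\le\alpha_0\Delta_0+\eta\sum_{k<M}\alpha_k\Delta_k.$$
Here $\alpha_0\Delta_0\le\theta R^2/(6N)$, and $\eta S_M=\alpha_M-\alpha_0\le\theta/\Lambda\le\theta\ell/\tau$. Inserting (6) with $m=M$ yields
$$\Big(1-\theta-\frac{3\eta}2\Big)V\le R^2\Big(\frac\eta2+\frac\theta{6N}\Big).$$
For large $N$ it follows that $V\le(1+O(\theta))R^2\log N/(2N)\le R^2/3$. Finally, $S_N\ge(N-M)\theta/\Lambda\ge\theta^2N/\Lambda$, so (7) gives
$$\Delta_N\le\frac{\Lambda R^2}{\theta^2N}+(1+O(\theta))\frac{\tau R^2\log N}{4\ell N}.$$
The result follows from $\theta^{-2}=\theta\log N=(\log N)^{2/3}$ and $\tau/\ell\le\Lambda$. ∎

### Theorem 4

By the rescaling $f\mapsto\tau R^2f(\cdot/R)$, we may take $\tau=R=1$. Put $\delta=\varepsilon/20$ and $n=\ell N$. Asymptotic notation refers to $N\to\infty$ with $\delta,\ell,\lambda$ fixed. It is uniform in the method and in $d\ge N\log^3N$.

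**Step 1: the hard function.** Define
$$J=\Big\lfloor\frac{(1-2\delta)\log N}\delta\Big\rfloor,\qquad a=\frac{1-\delta}{\sqrt J},\qquad\gamma_j=N^{-\delta}e^{-\delta j}\quad(1\le j\le J).$$
Then $\gamma_J\ge N^{-1+\delta}$ and $\sum_j\gamma_j\le N^{-\delta}/\delta$.

Let $\psi$ equal $1$ on $(-\infty,1/2]$ and have second derivative $(2-4|t-1|)_+$. It is convex and $C^2$, it satisfies $\psi(t)\ge\max\{1,t\}$, and $\psi(t)=t$ for $t\ge3/2$. Both $\psi'(t)$ and $\psi(t)-t\psi'(t)$ lie in $[0,1]$. Set
$$h(s)=\delta a\Big[\psi\Big(\frac12+\frac s{\delta a}\Big)-1\Big].$$
This smoothed hinge satisfies $0\le h(s)\le s_+$ and $0\le h''\le2/(\delta a)$. For $s\ge\delta a$ it equals $s-\delta a/2$.

Let $U\in\mathbb R^{d\times J}$ have independent $N(0,1/d)$ entries, independent of the subspaces and the seed. Define the residual vector $s(x)=a\mathbf 1-U^\top x$, with entries $s_j(x)$, and put
$$p(x)=\frac1N+\sum_j\gamma_jh(s_j(x)),\qquad v(x)=\frac{1-\delta}{2d}\|x\|^2,\qquad f=p\,\psi(v/p).$$
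Then $f\ge\max\{p,v\}$. Moreover $f=p$ where $v\le p/2$, and $f=v$ where $v\ge3p/2$. With $\psi$ and its derivatives evaluated at $t=v/p$,
$$\nabla^2f=(\psi-t\psi')\nabla^2p+\psi'\nabla^2v+\frac{\psi''}p(\nabla v-t\nabla p)(\nabla v-t\nabla p)^\top.\tag{8}$$
Hence $f$ is convex and $C^2$ for every $U$.

Call $U$ *regular* if its singular values lie in $[1-\delta,2]$. By (F2), this has probability $1-o(1)$. We check that $f\in\mathcal C_d$ for regular $U$ and large $N$.

First, $\operatorname{tr}\nabla^2p\le L:=8\sum_j\gamma_j/(\delta a)=o(1)$. Since $p\ge0$ has $L$-Lipschitz gradient, $\|\nabla p\|^2\le2Lp$. Where $\psi''\ne0$ we have $t\le3/2$, and so $\|\nabla v\|^2\le2v/d\le3p/d$. The last term of (8) therefore has trace $o(1)$. It follows that, uniformly in $x$,
$$\operatorname{tr}\nabla^2f\le1-\delta+o(1),\qquad\|\nabla^2f\|=o(1).$$
Next, $x_*=aU(U^\top U)^{-1}\mathbf 1$ has norm at most $1$ and $s(x_*)=0$. There $p=1/N$ and $v\le1/(2d)\le p/2$, so $f(x_*)=1/N$. As $f\ge p\ge1/N$, this point is a minimizer and $f_*=1/N$.

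**Step 2: coordinates.** Let $Z=[Z_0,\dots,Z_{N-1}]$ and $\Sigma=Z^\top Z/d$. By (F2) with $t=\sqrt n$, with probability $1-o(1)$,
$$\|\Sigma-I\|=O\big(\sqrt{n/d}\big)=O(\log^{-3/2}N).$$
Fix such a $Z$ and fix the seed. Let $\mathbb P$ now denote the resulting law of
$$W=U^\top Z=[W_0,\dots,W_{N-1}],\qquad W_k\in\mathbb R^{J\times\ell}.$$
Its rows are independent $N(0,\Sigma)$ vectors. For $c\in\mathbb R^n$ and large $N$,
$$s(Zc)=a\mathbf 1-Wc,\qquad v(Zc)\ge\frac{1-2\delta}2\|c\|^2.\tag{9}$$
The values of $f$ on $\operatorname{col}(Z)$ thus depend on $U$ only through $W$. By induction, the run has the form
$$x_{k+1}=x_k+Z_kc_k,\qquad c_k=\chi_k(W_0,\dots,W_k),$$
for measurable maps $\chi_k$. These maps are defined everywhere, since $Z$ has full column rank and every $W$ arises from some $U$.

Set
$$B=(1-6\delta)^2\,\frac{\delta J}{2n},$$
and call an index $m\le N$ *affordable* if $\sum_{k<m}\|c_k\|^2\le B$. If $m$ is not affordable, then $f\ge v$ and (9) give
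$$f(x_m)-\frac1N\ge\frac{1-2\delta}2B-\frac1N\ge(1-16\delta-o(1))\frac{\log N}{4n}.\tag{10}$$
It remains to treat affordable indices.

Let $\mathcal G$ be the event that $\|W_k\|_F\le\log N$ for all $k$. Since $\Sigma\preceq2I$, we have $\mathbb E\exp(\|W_k\|_F^2/8)\le2^{J\ell/2}$. Therefore
$$\mathbb P(\mathcal G^c)\le N\,2^{J\ell/2}e^{-(\log N)^2/8}=o(1).$$

**Step 3: what a subspace reveals.** Let $A_k=\{j:s_j(x_k)>2\delta a\}$, with indicator vector $\mathbf 1_{A_k}$. Let $u_k\in\mathbb R^J$ be the normalization of the vector with entries $\gamma_j$ on $A_k$ and zero elsewhere. If $A_k$ is empty, let $u_k$ be the first coordinate vector.

Let $\Pi_k$ be the orthogonal projector onto the span of $u_k$ and the coordinate vectors indexed outside $A_k$. These objects are functions of $W_0,\dots,W_{k-1}$. Define
$$\tilde c_k=\chi_k(W_0,\dots,W_{k-1},\Pi_kW_k).$$

*Claim. For large $N$, on $\mathcal G$, every affordable $k<N$ has $c_k=\tilde c_k$.*

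It suffices to show that the function $c\mapsto f(x_k+Z_kc)$ on $\mathbb R^\ell$ is unchanged when $W_k$ is replaced by $\Pi_kW_k$. Both matrices have norm at most $\log N$, so the following estimates apply to both.

Affordability gives $\|s(x_k)-a\mathbf 1\|\le\sqrt{NB}\log N\le\log^{3/2}N$. Consequently
$$p(x_k+Z_kc)\le\frac1N+\frac{N^{-\delta}}\delta\big(a+\log^{3/2}N+\|c\|\log N\big)\le N^{-\delta/2}(1+\|c\|).$$
By (9), $v(x_k+Z_kc)\ge\frac25\|c\|^2$. There are two cases.

- If $\|c\|\ge N^{-\delta/8}$, then $p\le2N^{-\delta/4}\|c\|^2\le2v/3$. Hence $f=v$, which does not involve $W_k$.
- If $\|c\|<N^{-\delta/8}$, then every residual changes by at most $N^{-\delta/8}\log N\le\delta a$. The residuals indexed by $A_k$ stay in the region where $h$ is affine with slope one. Hence $p$ involves $W_k$ only through $u_k^\top W_k$ and the rows outside $A_k$. The replacement preserves both.

This proves the claim.

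**Step 4: two concentration estimates.** Put $\hat c_k=\tilde c_k$ if $\sum_{i\le k}\|\tilde c_i\|^2\le B$, and $\hat c_k=0$ otherwise. Then $\sum_k\|\hat c_k\|^2\le B$ always. Define
$$X=\sum_{k<N}\|W_k^\top u_k\|^2,\qquad Y_m=\sum_{k<m}\mathbf 1_{A_k}^\top(I-\Pi_k)W_k\hat c_k,$$
and the event
$$E=\{X>(1+\delta)n\}\cup\Big\{\max_{m\le N}Y_m\ge\delta aJ\Big\}.$$

We first bound the probability of $E$ under the law $\mathbb Q$ that gives $W$ independent standard normal entries. Under $\mathbb Q$, the block $W_k$ is independent of the earlier blocks, which determine $u_k$. Thus $X\sim\chi_n^2$, and $\mathbb Q(X>(1+\delta)n)\le e^{-n\delta^2/8}$.

Given $W_0,\dots,W_{k-1}$ and $\Pi_kW_k$, the vector $\hat c_k$ is fixed. The $k$th summand of $Y_m$ is then a centered Gaussian with variance at most $J\|\hat c_k\|^2$. For each $t>0$, it follows that
$$\exp\Big(tY_m-\tfrac12t^2J\sum_{k<m}\|\hat c_k\|^2\Big)$$
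is a supermartingale. The maximal inequality with $t=\delta a/B$ gives
$$\mathbb Q\Big(\max_mY_m\ge\delta aJ\Big)\le\exp\Big(-\frac{\delta^2a^2J}{2B}\Big)=\exp\Big(-\frac{\delta^2(1-\delta)^2}{2B}\Big).$$
Altogether, $\log(1/\mathbb Q(E))=\Omega(N/\log N)$.

We now return to $\mathbb P$. If $\sigma_1,\dots,\sigma_n$ are the eigenvalues of $\Sigma$, then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac J2\sum_i(\sigma_i-1-\log\sigma_i)\le\frac{Jn}2\|\Sigma-I\|^2=O(N/\log^2N).$$
By (F3), $\mathbb P(E)=O(1/\log N)$.

**Step 5: affordable iterates are not near-optimal.** Consider the convex potential
$$\Phi(x)=\sum_j(s_j(x)-2\delta a)_+,\qquad\Phi(x_0)=(1-2\delta)aJ.$$
Convexity and the identity $\Pi_k\mathbf 1_{A_k}=(\mathbf 1_{A_k}^\top u_k)u_k$ give
$$\Phi(x_k)-\Phi(x_{k+1})\le\mathbf 1_{A_k}^\top W_kc_k=(\mathbf 1_{A_k}^\top u_k)\,u_k^\top W_kc_k+\mathbf 1_{A_k}^\top(I-\Pi_k)W_kc_k.\tag{11}$$
Because the weights are geometric, every index set $A$ satisfies
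$$\Big(\sum_{j\in A}\gamma_j\Big)^2\le\sum_{j\in A}\gamma_j\Big(\gamma_j+2\sum_{i>j}\gamma_i\Big)\le\Big(1+\frac2\delta\Big)\sum_{j\in A}\gamma_j^2.$$
In particular, $(\mathbf 1_{A_k}^\top u_k)^2\le2(1+\delta)/\delta$.

Work on $\mathcal G\setminus E$, and let $m$ be affordable. The claim gives $c_k=\tilde c_k=\hat c_k$ for all $k<m$. Summing (11) and applying Cauchy–Schwarz,
$$\begin{aligned}\Phi(x_0)-\Phi(x_m)&\le\sqrt{2(1+\delta)XB/\delta}+Y_m\\&\le(1+\delta)(1-6\delta)\sqrt J+\delta aJ\\&\le(1-3\delta)aJ.\end{aligned}$$
The last line uses $aJ=(1-\delta)\sqrt J$ and $(1+\delta)(1-6\delta)\le(1-4\delta)(1-\delta)$.

Thus $\Phi(x_m)>0$, so some residual exceeds $2\delta a$. Since $f\ge p$,
$$f(x_m)-\frac1N\ge\gamma_J\,\delta a\ge\delta aN^{-1+\delta}.$$
For large $N$ this exceeds $\log N/(4n)$.

Combine this bound with (10) and remove the conditioning. With probability $1-o(1)$ over $U$, $Z$ and the seed, the matrix $U$ is regular and
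$$\min_{m\le N}f(x_m)-f_*\ge(1-\varepsilon)\frac{\log N}{4n}.$$
By Fubini's theorem, for large $N$ some fixed regular $U$ gives this inequality with probability at least $1-\varepsilon$. ∎

### Remark 1

Let $t=2/(k+2)$ and $g=\nabla f(y_k)$, so that $y_k=(1-t)x_k$. Convexity gives
$$f(y_k)+t\,g^\top x_*\le f(y_k+tx_*)\le(1-t)f(x_k)+tf_*.$$
Together with (4), this yields
$$\Delta_{k+1}\le(1-t)\Delta_k+\mathbb E\Big[tR\|g\|-\frac{\|g\|^2}{2\Lambda}\Big]\le(1-t)\Delta_k+\frac{\Lambda t^2R^2}2.$$
Hence $(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+2\Lambda R^2$. Summing over $k<N$ proves the bound. ∎

## References

1. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* 39 (1993).
2. R. Berthier, F. Bach and P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, *NeurIPS* (2020), arXiv:2006.08212.
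3. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *NeurIPS* (2019).
4. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
5. S. Ghosh, C. Z. Q. Ng, P.-L. Poirion and A. Takeda, Gradient descent with stochastic subspaces via persistence of memory, arXiv:2609.18416.
6. C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.
7. L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, *Ann. Statist.* 20 (1992).
8. D. Kozak, S. Becker, A. Doostan and L. Tenorio, A stochastic subspace approach to gradient-free optimization in high dimensions, arXiv:2003.02684.
9. H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan, Perturbed iterate analysis for asynchronous stochastic optimization, *SIAM J. Optim.* 27 (2017).
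10. Y. Nesterov and V. Spokoiny, Random gradient-free minimization of convex functions, *Found. Comput. Math.* 17 (2017).
11. G. Omiya, P.-L. Poirion and A. Takeda, Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness, arXiv:2612.46709.
12. Y. Peng, Z. Tang and W. Jia, Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace, arXiv:2610.27550.
13. S. U. Stich, C. L. Müller and B. Gärtner, Optimization of convex functions with random pursuit, *SIAM J. Optim.* 23 (2013).
14. P. Yue, L. Yang, C. Fang and Z. Lin, Zeroth-order optimization with weak dimension dependency, arXiv:2307.05753.
15. *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions*, arXiv:2612.06907.
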